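# On the Evolution of Monotone Conjunctions under Arbitrary Distributions: Probes and the Cost of Finding Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valiant proved that monotone conjunctions evolve under the uniform distribution with Boolean loss, and Diochnos extended this to binomial distributions. In both cases evolution is *proper*: the hypothesis of every generation is itself a conjunction. We prove that proper evolution is possible under *every* distribution, with polynomially many generations and examples. The mutator knows the distribution through unlabeled examples, and hypotheses are conjunctions in which at most one variable is written twice.

The mutator runs in polynomial time for exchangeable distributions, for Markov random fields with bounded interactions, and for distributions of polynomial support. In general it uses an oracle from the polynomial hierarchy. This obstacle is real: under an explicit mixture of a binomial distribution with polynomially many points, no polynomial-time mutator evolves monotone conjunctions properly unless NP = RP. Consequently, polynomial-size mutators achieve proper evolution under every distribution if and only if NP ⊆ P/poly.

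**Keywords:** evolvability, proper learning, distribution-specific learning, local search, monotone conjunctions, correlation, Boolean loss, set cover

## 1 Introduction

In Valiant's theory of *evolvability* [14], a mechanism improves through random variation and selection. Selection sees only how well each variant performs on a sample. The first positive result of the theory states that monotone conjunctions evolve under the uniform distribution by adding, removing and swapping variables. Much of its appeal is that the evolving object is at all times a mechanism of the kind being sought. We call such evolution *proper*.

Diochnos and Turán [3] simplified Valiant's analysis, and treated product distributions with covariance in place of correlation. Kanade, Valiant and Vaughan [10] allowed negations and drifting targets under the uniform distribution. Answering a question of Kanade [9], Diochnos [1] obtained proper evolution with Boolean loss under all binomial distributions, by means of a structure theorem for best approximations. He later analyzed a (1+1) evolutionary algorithm for some of these distributions [2]. Experiments with several distributions are reported in [7]. To our knowledge, all published proofs of proper evolution of conjunctions with Boolean loss assume independent variables.

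More is known for other kinds of hypotheses. Feldman [4] showed that, under a fixed distribution, every class learnable from statistical queries is evolvable. His hypotheses are randomized functions that record the transcript of a query algorithm. With real-valued hypotheses and quadratic loss, conjunctions evolve without knowledge of the distribution [6]. With Boolean loss some such knowledge is necessary [5]. These results leave open the question behind [14, 3, 1]: *do conjunctions evolve properly under every fixed distribution?*

We show that the answer depends only on the computational power of the mutator.

- Under every distribution, monotone conjunctions evolve properly from every initial hypothesis, with polynomially many generations and examples (Theorem 2).
- One simple mutator does this in polynomial time for several large families of dependent distributions (Theorem 3).
- Under an equal mixture of two distributions from these families, one of them binomial, proper evolution in polynomial time implies NP = RP (Theorem 4).

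The last result holds for every proper representation class, including the natural one. Valiant's representation-dependent negative result [14] is inherited from the hardness of proper PAC learning [11]. In Theorem 4 the class is properly PAC learnable [13], and it is evolvable under the same distribution [4]. The difficulty arises only when evolution and properness are required together.

The obstacle is already visible in [1]. Adding a variable that is not in the target is often beneficial. Selection therefore drives the hypothesis towards the constant FALSE, where differences in performance become too small to detect. Under a binomial distribution a bound on the number of variables prevents this. In general the size of a conjunction says little about how often it is true. We replace best approximations by *probes*, which are generalizations of a hypothesis that admit few negative examples and noticeably many new positive ones. Our structure theorem (Theorem 1) gives, for every distribution, a short list that contains a probe for every target.

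Section 2 defines evolvability and Section 3 presents the algorithm. Section 4 proves the structure theorem and fixes the parameters. Section 5 explains how probes are found. Section 6 proves convergence. Section 7 contains the upper and lower bounds, and Section 8 closes with further remarks.

## 2 Definition of Evolvability

Functions take the values $1$ (TRUE) and $-1$ (FALSE). For a target $c$ and a distribution $\mathcal D_n$ over $\{0,1\}^n$, the *performance* of $h$ is
$$\mathrm{Perf}(h)=\mathbb E_{x\sim\mathcal D_n}[h(x)c(x)].$$
Its *empirical performance* $\nu(h)$ is the same average over a sample of size $s$. As in [14], one parameter $\varepsilon$ controls both error and confidence. We assume that $n\ge2$ and that $1/\varepsilon$ is an integer.

**Definition 1 (Mutator and selection; [14]).** Let $R$ be a representation class. On input $n$, $1/\varepsilon$ and $r\in R_n$, a *mutator* produces the following.

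- A possibly random neighborhood $N\subseteq R_n$ that contains $r$. Its members have weights that sum to 1, each at least $1/\mathrm{poly}(n,1/\varepsilon)$.
- A tolerance $t$, determined by $r$, $n$ and $\varepsilon$, with $t_\ell(1/n,\varepsilon)\le t\le t_u(1/n,\varepsilon)$. Here $t_\ell,t_u$ are polynomials satisfying $t_u^\eta\le t_\ell\le t_u$ on $(0,1)^2$ for some $\eta>1$.

The members of $N$ are evaluated on fresh examples. A member $r'$ is *beneficial* if $\nu(r')>\nu(r)+t$, *deleterious* if $\nu(r')<\nu(r)-t$, and *neutral* otherwise. The next representation is drawn in proportion to weight from the beneficial members if there are any, and from the neutral members otherwise.

Our results hold whether the members of $N$ share one sample or receive independent samples.

**Definition 2 (Goal of evolution; [14]).** A mutator *evolves* monotone conjunctions under $(\mathcal D_n)$ if there are polynomials $s(n,1/\varepsilon)$ and $g(n,1/\varepsilon)$ with the following property. For all $n$ and $\varepsilon$, every target and every $r_0\in R_n$, the representation $r_g$ reached after $g$ generations has $\mathrm{Perf}(r_g)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.

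Throughout, we require that
$$t_u=O(\varepsilon+1/n)\qquad\text{and}\qquad 1/s=O(\varepsilon+1/n).\tag{1}$$
This holds whenever $t_u$ has no constant term and $s$ is a non-constant polynomial with non-negative coefficients. The algorithms of [14, 3, 1] satisfy it. Without (1), a mutation that loses a constant amount of performance could routinely survive, however large $n$ and $1/\varepsilon$ are.

We state the running time of a mutator separately. A *polynomial-time* mutator, as in [14], runs in randomized time $\mathrm{poly}(n,1/\varepsilon)$. A *polynomial-size* mutator may also read advice of polynomial length that depends on $\mathcal D_n$ and $\varepsilon$. Advice is how a mutator can know an arbitrary fixed distribution; compare [4].

**Definition 3 (Proper representations).** The class $R$ is *proper* if each of its members computes a monotone conjunction and can be evaluated in polynomial time, and a representation of any given monotone conjunction can be produced in polynomial time.

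A proper representation may carry additional information. Our lower bound allows any amount of it. Our algorithm uses only the name of one variable.

## 3 Preliminaries

We identify a monotone conjunction with its set of variables. Following [1], variables in the target $c$ are *good* and the others are *bad*. The *weight* $W(S)$ of a set $S$ is the probability under $\mathcal D_n$ that all its variables are true. Put
$$\mathrm{pos}(h)=W(h\cup c),\qquad \mathrm{neg}(h)=W(h)-W(h\cup c),\qquad \mathrm{cut}_z(h)=W(h)-W(h\cup\{z\}).$$
The first two are the masses of the positive and of the negative examples accepted by $h$. The third is the probability that $h$ is true and $z$ is false, so it cannot increase when variables are added to $h$. We have
$$\mathrm{Perf}(h)=1-2W(c)+2\,\mathrm{pos}(h)-2\,\mathrm{neg}(h).\tag{2}$$

**Definition 4 (Probe).** Let $V$ be a set of variables. A target $c$ is *$\gamma$-far from $V$* if $c\subseteq V$ and $W(c)\ge W(V)+\gamma$. A set $S\subseteq V$ is a *$(\gamma,\sigma)$-probe* for such a target if
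$$\mathrm{neg}(S)\le\gamma\qquad\text{and}\qquad \mathrm{pos}(S)\ge W(V)+\sigma .$$

A probe can perform worse than $V$, since $\sigma$ will be much smaller than $\gamma$.

**Definition 5 (Drill).** Let $0<\gamma\le1/2$, let $a\ge1$ be an integer, and put $\sigma=(\gamma/n)^a$. A *drill of exponent $a$* is a randomized procedure that maps each set $V$ to a subset of $V$. For every target that is $\gamma$-far from $V$, its output must be a $(\gamma,\sigma)$-probe with probability at least $\sigma$.

A drill does not see the target. We borrow the word from [1], where it refers to increasing the sample size.

The mutator knows $\mathcal D_n$ through a *survey*, a list of unlabeled examples fixed before evolution starts. Quantities computed from the survey carry a hat. For a parameter $\tau$ we require
$$|\widehat W(S)-W(S)|\le\tau/4\quad\text{for every set } S.\tag{3}$$
By Hoeffding's inequality and a union bound, $O(n/\tau^2)$ random examples satisfy (3) with probability at least $1-2^{-n}$. Every $\widehat{\mathrm{cut}}_z(h)$ is then within $\tau/2$ of $\mathrm{cut}_z(h)$.

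### 3.1 The Probing Algorithm

Let $R^*$ consist of the monotone conjunctions in which at most one variable is written twice. Thus a representation is either a *plain* conjunction $h$, or has the form $h\wedge z\wedge z$ with $z\notin h$. The order of the variables plays no role. The parameters $\gamma,\tau,\kappa,\omega$ below are fixed in Section 4.2.

**Algorithm 1: Mutator function for an arbitrary distribution**

1. If $r$ is a plain conjunction $h$, set $t=3\gamma$ and choose a proposal $r'$.
   - *Drilling step*, with probability $\kappa$. Let $V=\{z:\widehat{\mathrm{cut}}_z(h)\le2\tau\}$, and let $r'$ be the output of the drill on $V$.
   - *Trial*, with probability $1-\kappa$. Draw one of the $n$ variables $z$ uniformly. Let $r'=h\wedge z\wedge z$ if $z\notin h$, and $r'=h$ otherwise.

   The neighborhood is $\{r',h\}$, with weights $1-\omega$ and $\omega$. The weights are merged if $r'=h$.

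2. If $r=h\wedge z\wedge z$, set
$$t=\min\Big\{6\gamma,\ \max\big\{\tau,\ 2\,\widehat{\mathrm{cut}}_z(h)-3\tau\big\}\Big\}.\tag{4}$$
   The neighborhood is $\{h,\ h\wedge z,\ r\}$, with weights $1-\omega-\omega^2$, $\omega$ and $\omega^2$.

Removing a good variable $z$ from $h\wedge z$ costs exactly $2\,\mathrm{cut}_z(h)$. Removing a variable that rejects some positive examples costs less. The tolerance (4) separates these two cases, unless it reaches its cap $6\gamma$. Using the tolerance to answer a threshold question, together with very unequal weights, is an idea from Feldman's simulation [4].

## 4 Foundations for Evolvability

### 4.1 On the Existence of Probes

**Theorem 1 (Probes under arbitrary distributions).** *For every distribution, every set $V$ and every $0<\gamma<1$, there is a list of at most $\lceil 8n/\gamma^3\rceil$ subsets of $V$ that contains a $(\gamma,\gamma^5/32)$-probe for every target that is $\gamma$-far from $V$.*

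The theorem follows from a statement in which the dimension does not appear. Its proof combines an extremal choice with the second-moment calculation familiar from dependent random choice [8].

**Lemma 1 (One probe for many targets).** *Let $\pi$ be a distribution over targets that are $\gamma$-far from $V$. Then some $S\subseteq V$ is a $(\gamma,\gamma^5/32)$-probe for $c\sim\pi$ with probability at least $\gamma^3/8$.*

*Proof.* Let $\mu$ be the restriction of $\mathcal D_n$ to the points that falsify $V$, without normalization. For $S\subseteq V$, let $\mu(S)=W(S)-W(V)$ be the $\mu$-mass of the points that satisfy $S$. Then $S$ is a $(\gamma,\sigma)$-probe for $c$ exactly when
$$\mu(S)-\mu(S\cup c)\le\gamma\qquad\text{and}\qquad\mu(S\cup c)\ge\sigma .$$
Let $q(x)=\Pr_{c\sim\pi}[x\text{ satisfies }c]$, and define
$$Q(S)=\sum_{x\models S}\mu(x)q(x)=\mathbb E_c\,\mu(S\cup c),\qquad \varphi(m)=\frac{\gamma(1+m)}2 .$$
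Call $S\subseteq V$ *rich* if $\mu(S)\ge\gamma^4/8$ and $Q(S)\ge\varphi(\mu(S))\,\mu(S)$. The empty set is rich, because $1\ge\mu(\emptyset)\ge Q(\emptyset)\ge\gamma$.

Choose a rich set $S$ with $m=\mu(S)$ as small as possible, and write $m_c=\mu(S\cup c)$. Then $m_c\le m$ and $\mathbb E\,m_c=Q(S)\ge\gamma m/2$.

*Case $m\le\gamma$.* Every target has $m-m_c\le\gamma$. Also,
$$\gamma m/2\le\mathbb E\,m_c\le \gamma m/4+m\Pr[m_c\ge\gamma m/4].$$
So with probability at least $\gamma/4$ we have $m_c\ge\gamma m/4\ge\gamma^5/32$, and $S$ is a probe.

*Case $m>\gamma$.* By the Cauchy–Schwarz inequality and the richness of $S$,
$$\mathbb E_c\,Q(S\cup c)=\sum_{x\models S}\mu(x)q(x)^2\ \ge\ \frac{Q(S)^2}{m}\ \ge\ \varphi(m)\,Q(S).$$
Let $Z_c=Q(S\cup c)-\varphi(m-\gamma)\,m_c$. Since $\varphi(m)-\varphi(m-\gamma)=\gamma^2/2$,
$$\mathbb E\,Z_c\ge\gamma^2Q(S)/2\ge\gamma^3m/4 .\tag{5}$$
We always have $Z_c\le Q(S\cup c)\le m_c$. There are three kinds of targets.

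- If $m_c<\gamma^4/8$, then $Z_c\le\gamma^4/8\le\gamma^3m/8$.
- If $\gamma^4/8\le m_c<m-\gamma$, then $S\cup c$ is not rich, by the choice of $S$. Hence $Q(S\cup c)<\varphi(m_c)m_c\le\varphi(m-\gamma)m_c$, and $Z_c<0$.
- For every other target, $S$ is a $(\gamma,\gamma^4/8)$-probe and $Z_c\le m$.

By (5), the third kind has probability at least $\gamma^3/8$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the uniform distribution over the $\gamma$-far targets for which the list does not yet contain a probe. Append the resulting set and repeat. After $\lceil8n/\gamma^3\rceil$ steps, at most $2^ne^{-n}<1$ targets remain. ∎

### 4.2 On Tolerance and the Remaining Parameters

For a drill of exponent $a$, set
$$\gamma=\frac{\varepsilon}{10n},\qquad \sigma=\Big(\frac\gamma n\Big)^a,\qquad I=\frac4{\sigma^2},\qquad J=\frac{4I}{\gamma^2},\qquad \tau=\frac{\gamma}{12nJ},$$
$$\kappa=\frac{\gamma}{n^2J},\qquad g=n^2J^2,\qquad \omega=\frac\gamma{2g},\qquad s\ge\frac 8{\tau^2}\ln\frac{6g}\gamma .\tag{6}$$
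We will see that $I$ drilling steps suffice, and that more than $J$ are unlikely to occur. We also write $\theta=n\tau$, so that $12\theta J=\gamma$.

For constant $a$, all these quantities can be taken polynomial or inverse polynomial in $n$ and $1/\varepsilon$. The tolerance lies between $t_\ell=\tau$ and $t_u=6\gamma=0.6\,\varepsilon/n$. Both are monomials in $1/n$ and $\varepsilon$, and $t_u^\eta\le t_\ell\le t_u$ for a large enough constant $\eta$. Thus Algorithm 1 satisfies Definition 1 and requirement (1).

## 5 Adaptation to the Distribution

### 5.1 Drilling under an Arbitrary Distribution

**Lemma 2.** *Every distribution has a drill of exponent 8. It runs in polynomial time given the survey and an oracle for $\Sigma_2^p$.*

*Proof.* Apply Theorem 1, with parameter $\gamma/2$, to the empirical distribution of the survey. We obtain a list of length $L=\lceil64n/\gamma^3\rceil$, padded with copies of $V$ if necessary. The condition on the list quantifies universally over targets and is otherwise checkable in polynomial time. So it is a coNP condition, and prefix search with a $\Sigma_2^p$ oracle finds such a list. The drill returns a uniformly random entry.

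For $a=8$ we have $\sigma\le\gamma^5/2048$ and $\sigma\le 1/L$. By (3), the survey estimates every difference of two weights within $\tau/2\le\gamma^5/2048$. A target that is $\gamma$-far from $V$ is therefore $\gamma/2$-far under the empirical distribution. The list contains an empirical $(\gamma/2,\gamma^5/1024)$-probe for it, and this entry is a $(\gamma,\sigma)$-probe under $\mathcal D_n$. ∎

### 5.2 Drilling at Random

For many distributions no search is needed. The *random drill* works in two steps.

1. With probability $1/2$ let $V'=V$. Otherwise draw an unlabeled example $x$, and let $V'$ consist of the variables of $V$ that are true in $x$.
2. Order $V'$ uniformly at random, and return a prefix whose length is uniform in $\{0,\dots,|V'|\}$.

The use of $x$ in the first step is the elimination rule of [13], applied without knowing the label.

A distribution is *exchangeable* if it is invariant under permutations of the variables. All mixtures of binomial distributions are exchangeable.

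A distribution has *$\Lambda$-bounded dependence* if
$$\Pr[z=b\mid y]\le\Lambda\,\Pr[z=b\mid y']\tag{7}$$
for every variable $z$, every $b\in\{0,1\}$, and all assignments $y,y'$ of positive probability to the other variables. Product distributions have $\Lambda=1$. A Markov random field in which the total strength of the interactions at each variable is bounded by a constant has $\Lambda=O(1)$. Its external fields are arbitrary, and no high-temperature condition is needed.

**Lemma 3.** *Let $d$ and $\Lambda$ be constants. The random drill has constant exponent for each of the following families:*

(a) *distributions supported on at most $n^d$ points;*

(b) *exchangeable distributions;*

(c) *distributions with $\Lambda$-bounded dependence.*

*Proof.* Let $c$ be $\gamma$-far from $V$. The points that satisfy $c$ and falsify $V$ have mass at least $\gamma$. If $x$ is such a point, then $c\subseteq V'$.

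(a) With probability at least $\gamma/2$, the example $x$ is such a point and has mass at least $\gamma/(2n^d)$. Then $V'$ itself is a $(\gamma,\gamma/(2n^d))$-probe. The drill succeeds with probability at least $\gamma/(4(n+1))$.

(b) All subsets of $V$ of size $|c|$ are $\gamma$-far from $V$. Apply Lemma 1 to the uniform distribution over them, and let $S$ be the resulting set. By symmetry, a uniformly random subset of $V$ of size $|S|$ is a $(\gamma,\gamma^5/32)$-probe for the fixed target $c$ with probability at least $\gamma^3/8$. The drill succeeds with probability at least $\gamma^3/(16(n+1))$.

(c) By averaging, (7) extends to any two events of positive probability that do not involve $z$. Let $u,v>0$ be the probabilities of $z=1$ given two such events. By (7) and Bernoulli's inequality,
$$\frac1v=1+\frac{1-v}v\le1+\Lambda^2\,\frac{1-u}u\le u^{-\Lambda^2}.\tag{8}$$

Put $\rho=\gamma/(2n)$. With probability at least $\gamma-n\rho=\gamma/2$, the example $x$ satisfies $c$, falsifies $V$, and gives every variable a value of marginal probability at least $\rho$. Fix such an $x$ and any ordering of $V'$.

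Let $S$ be the shortest prefix with $\mathrm{neg}(S)\le\gamma$. It exists because $\mathrm{neg}(V')=0$. If $S\neq\emptyset$, the preceding prefix has weight greater than $\gamma$, and by (7) the last variable is true with conditional probability at least $\rho/\Lambda$. So $W(S)\ge\gamma\rho/\Lambda$, which also holds when $S=\emptyset$.

Expand $W(S\cup c)/W(c)$ by the chain rule along $S\setminus c$. By (8), each factor is at least the corresponding factor of $W(S)$ raised to the power $\Lambda^2$. Hence
$$W(S\cup c)\ge W(c)\,W(S)^{\Lambda^2}\ge\gamma\,(\gamma\rho/\Lambda)^{\Lambda^2}.$$
Some $z\in V$ is false in $x$, and this $z$ lies outside $S\cup c$. Given that $S\cup c$ is true, $z$ is false with probability at least $\rho/\Lambda$. Therefore
$$\mathrm{pos}(S)-W(V)\ge(\gamma\rho/\Lambda)^{\Lambda^2+1}.$$
The drill returns such a prefix with probability at least $\gamma/(4(n+1))$.

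Since $\gamma/n\le1/4$, in each case both the gain and the success probability are at least $(\gamma/n)^a$ for a constant $a$. ∎

The example $x$ can be drawn from the survey. For each of the at most $3^n$ pairs $c\subseteq V$, the success probability is the mean of a $[0,1]$-valued function of $x$. By Hoeffding's inequality, a random survey of size $O(n/\tau^2)$ preserves all these means within $\tau$, with probability at least $1-2^{-n}$. Increasing the exponent by one absorbs the loss.

## 6 Convergence

Fix a distribution, a survey satisfying (3), a drill of exponent $a$, a target $c$ and an initial representation in $R^*$.

### 6.1 Regular Runs

Call a drilling step *unlucky* if $c$ is $\gamma$-far from its set $V$ and the drill does not return a $(\gamma,\sigma)$-probe. Call it *lucky* otherwise. A run of $g$ generations is *regular* if it has the following properties.

- **(R1)** Every empirical performance is within $\tau/2$ of its true value.
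- **(R2)** In every generation, the heaviest member of the neighborhood that is not deleterious is selected.
- **(R3)** There are at least $I+1$ and at most $J$ drilling steps.
- **(R4)** Before each drilling step, every variable has been drawn for a trial since the preceding drilling step, or since the start if there is none.
- **(R5)** At least $2/\sigma$ of the first $I$ drilling steps are lucky.

**Lemma 4.** *A run is regular with probability at least $1-6\gamma$.*

*Proof.* For counting purposes, let the process continue beyond generation $g$.

At most $3g$ estimates are made in the first $g$ generations. By Hoeffding's inequality, (R1) fails with probability at most $6g\,e^{-s\tau^2/8}\le\gamma$.

Consider a generation with accurate estimates. In step 2 of the algorithm, $h\wedge z$ is neutral, because it computes the same function as $r$ and $t\ge\tau$. So in either step only the heaviest member can be beneficial, and the selection violates (R2) with probability at most $2\omega$. Over all generations this contributes $2\omega g=\gamma$.

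The expected number of drilling steps in $g$ generations is at most $\kappa g=\gamma J$. A trial takes at most two generations, so the expected time to complete $I+1$ drilling steps is at most $1+2(I+1)/\kappa\le4I/\kappa=\gamma g$. Two applications of Markov's inequality show that (R3) fails with probability at most $2\gamma$.

A given variable is not drawn before the next drilling step with probability $\kappa/(\kappa+(1-\kappa)/n)\le n\kappa$. So (R4) fails at one of the first $J$ drilling steps with probability at most $Jn^2\kappa=\gamma$.

Given the past, each drilling step is lucky with probability at least $\sigma$. The number of lucky steps among the first $I$ therefore dominates a binomial variable of mean $4/\sigma$. By the Chernoff bound, (R5) fails with probability at most $e^{-1/(2\sigma)}\le2\sigma\le\gamma$. ∎

For the rest of this section the run is regular. In particular, differences of performances are estimated within $\tau$.

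### 6.2 Trials

A trial of $z\notin h$ at $h$ ends at $h$ or at $h\wedge z$. In the second case we say that $z$ is *kept*.

**Lemma 5.** *In a trial of $z\notin h$ at $h$, the following hold.*

(a) *If $z$ is kept, performance increases. Moreover, either it increases by at least $6\gamma-\tau$, or $\mathrm{pos}$ decreases by at most $2\tau$.*

(b) *If $z$ is good and $\mathrm{cut}_z(h)>\tau$, then $z$ is kept.*

*Proof.* Let $\alpha$ and $\beta$ be the amounts by which adding $z$ decreases $\mathrm{neg}$ and $\mathrm{pos}$. Then $\mathrm{cut}_z(h)=\alpha+\beta$, and the gain in performance is $\Delta=2(\alpha-\beta)$. Suppose the run reaches $r=h\wedge z\wedge z$. By (R2), $z$ is kept exactly when $h$ is deleterious, that is, when $\nu(r)-\nu(h)>t$ for the tolerance (4).

(a) If $z$ is kept, then $\Delta>t-\tau\ge0$. If $t=6\gamma$, this is the first alternative. Otherwise
$$t\ge2\,\widehat{\mathrm{cut}}_z(h)-3\tau\ge2(\alpha+\beta)-4\tau .$$
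Then $2(\alpha-\beta)>2(\alpha+\beta)-5\tau$, and so $\beta\le2\tau$.

(b) Here $\beta=0$ and $\Delta=2\alpha>2\tau$. The proposal is not deleterious, so the run reaches $r$. There $t\le\max\{\tau,2\alpha-2\tau\}<2\alpha-\tau\le\nu(r)-\nu(h)$. ∎

### 6.3 From One Drilling Step to the Next

Let $h_i$ be the hypothesis at which the $i$-th drilling step is taken, and let $V_i$ be the set given to the drill.

**Lemma 6.** *We have $\mathrm{neg}(h_i)\le\theta$, $\ h_i\cup c\subseteq V_i$, and $W(V_i)\ge\mathrm{pos}(h_i)-3\theta$. If $\mathrm{Perf}(h_i)<1-3\gamma$, then $c$ is $\gamma$-far from $V_i$.*

*Proof.* By (R4), every good variable $z$ was drawn in the preceding sequence of trials. By Lemma 5(b), its cut was at most $\tau$ when its trial ended. Later trials only add variables, so $\mathrm{cut}_z(h_i)\le\tau$. A union bound gives $\mathrm{neg}(h_i)\le\theta$, and (3) gives $c\subseteq V_i$. The variables of $h_i$ have empirical cut zero, so they also lie in $V_i$.

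Every variable in $V_i$ has true cut at most $3\tau$. Hence $W(V_i)\ge W(h_i)-3\theta\ge\mathrm{pos}(h_i)-3\theta$.

Finally, $W(V_i)\le\mathrm{pos}(h_i)$, so (2) gives
$$\mathrm{Perf}(h_i)\ge1-2\big(W(c)-W(V_i)\big)-2\theta .$$
If $c$ is not $\gamma$-far from $V_i$, this is at least $1-3\gamma$. ∎

**Lemma 7.** *For consecutive drilling steps, $\mathrm{Perf}(h_{i+1})\ge\mathrm{Perf}(h_i)-12\theta$. If the drill returns a $(\gamma,\sigma)$-probe at step $i$, then $\mathrm{Perf}(h_{i+1})\ge\mathrm{Perf}(h_i)+2\sigma-12\theta$.*

*Proof.* Let $S$ be the output of the drill, and let $h'\in\{S,h_i\}$ be the selected hypothesis. Put $\xi=\sigma$ if $S$ is a probe, and $\xi=0$ otherwise. Since $S\cup c\subseteq V_i$, Lemma 6 gives
$$\mathrm{pos}(S)\ge W(V_i)+\xi\ge\mathrm{pos}(h_i)+\xi-3\theta .$$
If $S$ is a probe, then by (2) we have $\nu(S)-\nu(h_i)\ge-2\gamma-6\theta-\tau\ge-3\gamma$, so $S$ is selected. In all cases, therefore,
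$$\mathrm{pos}(h')\ge\mathrm{pos}(h_i)+\xi-3\theta\qquad\text{and}\qquad\mathrm{Perf}(h')\ge\mathrm{Perf}(h_i)-3\gamma-\tau .$$

The trials that lead from $h'$ to $h_{i+1}$ keep at most $n$ variables, and no completed trial lowers the performance. If one of them gains at least $6\gamma-\tau$, then
$$\mathrm{Perf}(h_{i+1})\ge\mathrm{Perf}(h_i)+3\gamma-2\tau\ge\mathrm{Perf}(h_i)+2\sigma .$$
Otherwise Lemma 5(a) gives $\mathrm{pos}(h_{i+1})\ge\mathrm{pos}(h')-2\theta$. Also $\mathrm{neg}(h_{i+1})\le\theta$ by Lemma 6. Then (2) gives
$$\mathrm{Perf}(h_{i+1})-\mathrm{Perf}(h_i)\ge2(\xi-5\theta)-2\theta=2\xi-12\theta .\qquad∎$$

### 6.4 The Whole Run

**Lemma 8.** *In a regular run, $\mathrm{Perf}(r_g)\ge1-\varepsilon$. Moreover, $\mathrm{Perf}(r_j)\ge\mathrm{Perf}(r_0)-\varepsilon$ for all $j\le g$.*

*Proof.* The losses in Lemma 7 sum to at most $12\theta J=\gamma$.

Suppose that $\mathrm{Perf}(h_i)<1-3\gamma$ for all $i\le I$. By Lemma 6 and (R5), at least $2/\sigma$ of these steps return probes. Lemma 7 then gives $\mathrm{Perf}(h_{I+1})\ge\mathrm{Perf}(h_1)+4-\gamma$, which is impossible. So some $h_i$ has performance at least $1-3\gamma$, and every later $h_j$ has performance at least $1-4\gamma$.

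A drilling step loses at most $3\gamma+\tau$. Completed trials lose nothing, and a trial in progress loses at most $3\gamma+\tau$. Hence $\mathrm{Perf}(r_g)\ge1-11\gamma\ge1-\varepsilon$.

If $r_0$ is not plain, the first generation loses at most $6\gamma+\tau$. Adding the losses above, no representation is more than $13\gamma+3\tau\le\varepsilon$ below $r_0$. ∎

The second conclusion says that evolution is *quasi-monotonic* in the sense of [10].

## 7 Complexity Analysis for Evolution

### 7.1 Upper Bounds

Lemmas 4 and 8 show that Algorithm 1 succeeds with any drill of constant exponent. Lemmas 2 and 3, respectively, now give the next two theorems.

**Theorem 2 (Every distribution).** *Under every distribution, Algorithm 1 evolves monotone conjunctions quasi-monotonically in the proper class $R^*$, with neighborhoods of size at most 3. The number of generations, the sample size and the size of the survey are bounded by polynomials in $n$ and $1/\varepsilon$ that do not depend on the distribution. The mutator runs in polynomial time given the survey and an oracle for $\Sigma_2^p$.*

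**Theorem 3 (Efficient cases).** *For exchangeable distributions, for distributions with $O(1)$-bounded dependence, and for distributions of polynomial support, Algorithm 1 with the random drill evolves monotone conjunctions quasi-monotonically in $R^*$. The mutator runs in polynomial time given the survey, and uses no oracle.*

Because Theorem 2 makes no assumption on the distribution, the variables can be replaced by arbitrary features.

**Corollary 1.** *Theorem 2 also holds for conjunctions and disjunctions of literals, and for $k$-CNF and $k$-DNF formulas with constant $k$. In each case every hypothesis is a formula of the class being evolved.*

*Proof.* Apply Theorem 2 to the joint distribution of the literals, or of the clauses of width at most $k$. Negating both target and hypothesis preserves performance, which gives the dual classes. ∎

### 7.2 A Hard Distribution

We use the following theorem of Trevisan [12]. Set cover with sets of size at most $b$ is NP-hard to approximate within a factor $\ln b-O(\ln\ln b)$. In particular, for every constant $K$ there is a constant $b$ for which approximation within a factor $K$ is NP-hard.

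**The distribution.** Fix a bijection $n=\langle m,b,k,u\rangle$ between positive integers and quadruples of positive integers, such as iterated Cantor pairing. It is computable in both directions in polynomial time, and $n$ lies between the largest entry and a polynomial in that entry.

Let $\mathcal U$ be the family of nonempty subsets of $[m]$ of size at most $b$. Put
$$M=|\mathcal U|\le m^b,\qquad T=mM+M+1,\qquad\lambda=\lceil\log_2n\rceil .$$
Call $n$ *admissible* if $n\ge(8T)^4$ and $\lambda\le kM$. For other $n$, let $\mathcal M_n$ be the uniform distribution.

For admissible $n$, give $M^2$ of the variables the names $x_{A,\ell}$, where $A\in\mathcal U$ and $\ell\in[M]$. The others are *dummy* variables. We define $T$ *special points* by listing the variables that are false in them.

- For $j\in[m]$ and $\ell\in[M]$, the point $e_{j,\ell}$ falsifies the $x_{A,\ell}$ with $j\in A$.
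- For $A\in\mathcal U$, the point $f_A$ falsifies $x_{A,1},\dots,x_{A,M}$.
- The point $f_0$ falsifies the dummy variables.

With probability $1/2$, the distribution $\mathcal M_n$ returns a uniformly random entry of this list. Otherwise it draws from the binomial distribution in which each variable is true with probability
$$p=1-\frac{\lambda}{2kM}.$$
The ensemble $(\mathcal M_n)$ is explicit and efficiently samplable, and it does not depend on any instance of set cover. The instance will be encoded in the target and the initial hypothesis.

**Theorem 4 (Hardness of proper evolution).** *Let $R$ be any proper representation class. If a polynomial-time mutator evolves monotone conjunctions in $R$ under $(\mathcal M_n)$, then* NP = RP. *If a polynomial-size mutator does so, then* NP ⊆ P/poly.

*Proof.* We use the mutator with $\varepsilon=1/(8n^2)$. Choose $d\ge1$ such that $n^d$ bounds the product of the number of generations, the neighborhood size and the sample size. The constant $d$ depends only on the evolution algorithm. Put $K=2d+6$, and take $b$ from Trevisan's theorem.

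Let $\mathcal A\subseteq\mathcal U$ be an instance of set cover on $[m]$, with $m$ large. We find a $K$-approximate cover by running the procedure below for every $k\in[m]$ and returning the smallest cover found. It suffices to analyze the case in which $k$ is the optimum. Let
$$n=\langle m,b,k,(8T)^4\rangle .$$
This is polynomial in $m$. It is admissible, because $\lambda=O(\log m)$ and $M\ge m$.

*The target.* Let $\mathcal A^*$ be an optimal cover, and define
$$h_0=\{x_{A,\ell}:A\in\mathcal A,\ \ell\in[M]\},$$
$$c=\{x_{A,1}:A\in\mathcal A\}\cup\{x_{A,\ell}:A\in\mathcal A^*,\ 2\le\ell\le M\}.$$
The procedure knows $h_0$ and the number $|c|=|\mathcal A|+(M-1)k$, but not $c$. Note that $kM\le|c|\le2kM$.

The conjunctions $c$ and $h_0$ agree on the special points. Both reject every $e_{j,\ell}$, both accept $f_0$, and both accept $f_A$ exactly when $A\notin\mathcal A$. Call a hypothesis *consistent* if it gives the special points these same labels. This can be tested in polynomial time. Call $h$ *short* if $|h|\le KkM$, and *long* otherwise.

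A consistent $h$ contains no dummy variable, and no $x_{A,\ell}$ with $A\notin\mathcal A$. It rejects every $e_{j,\ell}$, so for each $\ell$ the sets $A$ with $x_{A,\ell}\in h$ cover $[m]$. If $h$ is also short, one of these $M$ covers has at most $Kk$ sets. It therefore suffices to find a short consistent hypothesis.

*The performances.* For $0\le v\le1/2$ we have $4^{-v}\le1-v\le2^{-v}$. Hence
$$\frac1{4n^2}\le p^{|c|}\le\frac1{\sqrt n},\qquad\text{and}\qquad p^{|h|}\le n^{-K/2}=n^{-d-3}\ \text{ for long }h .$$
A long consistent $h$ errs only on the binomial half of $\mathcal M_n$. Its error on that half lies between $p^{|c|}-p^{|h|}$ and $p^{|c|}+p^{|h|}$. Thus
$$1-\frac1{4T}\le\mathrm{Perf}(h)<1-\varepsilon\qquad\text{for long consistent }h.\tag{9}$$
An inconsistent $h$ errs on a special point, so
$$\mathrm{Perf}(h)\le1-\frac1T\qquad\text{for inconsistent }h.\tag{10}$$

*The procedure.* Start from a representation of $h_0$, and repeat the following for $g$ generations.

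1. Compute the neighborhood and the tolerance. Recover the variables of each member by evaluating it on the $n$ points with a single zero.
2. If some member is short and consistent, output it and stop.
3. Otherwise declare the inconsistent members deleterious.
4. Give each remaining member, as its empirical performance, the average of $s$ independent signs, each equal to $-1$ with probability $p^{|c|}/2$. Use the same signs for all members if the model uses a shared sample.
5. Select as in Definition 1.

This takes time polynomial in $m$.

*Comparison with evolution.* Consider the true evolution towards $c$ from the same representation. Give an example the sign $-1$ if it was drawn from the binomial half and satisfies $c$, and the sign $1$ otherwise. These signs have the distribution used in step 4. Couple the procedure to the true evolution by giving it these signs, and the same coins for mutation and selection, for as long as the two processes agree.

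With probability $1-o(1)$, the true evolution has both of the following properties.

(i) Every empirical performance is within $1/(8T)$ of its true value. Indeed, $s=\Omega(n)$ by (1), and $64T^2\le\sqrt n$. By Hoeffding's inequality each estimate fails with probability $e^{-\Omega(\sqrt n)}$.

(ii) No long hypothesis accepts an example of its sample that was drawn from the binomial half. This fails with probability at most $n^d\cdot n^{-d-3}$.

Assume (i) and (ii). Consider a generation in which the processes agree, the current hypothesis is long and consistent, and the procedure does not stop. By (9), (10) and (i), every inconsistent member is empirically worse than the current hypothesis by at least $1/(2T)\ge4n^{-1/4}$. The tolerance is $O(1/n)$ by (1), so all these members are deleterious. Every other member is long and consistent, and by (ii) its empirical performance is exactly the average of the signs of its sample. Both processes therefore select the same representation, which is again long and consistent.

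If the procedure never stops, it follows that the true evolution ends at a long consistent hypothesis. By (9) its performance is then below $1-\varepsilon$, which happens with probability at most $\varepsilon$. So the procedure outputs a short consistent hypothesis with probability $1-o(1)$.

We have obtained a randomized polynomial-time $K$-approximation algorithm. Thus NP ⊆ BPP, which implies NP = RP. If the mutator reads advice, the same argument gives NP ⊆ BPP/poly = P/poly. ∎

**Corollary 2.** *The following statements are equivalent.*

(a) *Under every ensemble of distributions, some polynomial-size mutator evolves monotone conjunctions in $R^*$.*

(b) *Under $(\mathcal M_n)$, some polynomial-size mutator evolves monotone conjunctions in some proper representation class.*

(c) NP ⊆ P/poly.

*Proof.* Statement (a) implies (b), and (b) implies (c) by Theorem 4. If (c) holds, then $\Sigma_2^p\subseteq$ P/poly. The survey and circuits for the oracle in Theorem 2 can then be given as advice, which proves (a). ∎

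## 8 Further Remarks

Selection with Boolean loss supplies enough information for the proper evolution of conjunctions under every distribution. What can be hard is proposing the right mutation. Both halves of $\mathcal M_n$ are covered by Theorem 3. So, unless NP ⊆ P/poly, efficient proper evolvability is not preserved by mixing two distributions. By [4], the same mixture is no obstacle when randomized hypotheses are allowed.

Theorems 2 and 3 use one repeated variable, whose only purpose is to tell the tolerance function which variable is on trial. If the tolerance may be drawn together with the neighborhood, plain sets of variables suffice. A trial is then one generation with neighborhood $\{h,h\wedge z\}$, weights $1-\omega$ and $\omega$, and tolerance (4). Except with probability $\omega$, the variable is kept exactly when it is beneficial, which is the condition analyzed in Lemma 5. We do not know whether plain sets suffice under Definition 1 as it stands. Theorem 4 covers plain sets in both versions of the model.

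The polynomials in (6) are large. For binomial distributions the swapping algorithm of [1] is much faster, and it would be interesting to approach its number of generations for the families of Theorem 3.

Finally, the proof of Theorem 4 chooses the initial hypothesis and takes $\varepsilon$ inverse polynomial in $n$, as Definition 2 permits. It remains open whether efficient proper evolution is possible under every distribution for constant $\varepsilon$, or when the algorithm may choose where to start.
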